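# Universal Bayesian Adaptation without Entropy Conditions

Claude

*Autonomous unpublished manuscript*

**Summary:** A density is to be estimated from $n$ i.i.d. observations, and an arbitrary list of priors is available. We combine the priors with explicit weights, computed from the priors and $n$, and prove a nonasymptotic oracle inequality for the Hellinger risk of the ordinary posterior distribution. The bound involves only the mass that a prior on the list gives to Kullback–Leibler neighbourhoods of the true density, relative to its mass on the surrounding Hellinger balls. No entropy, sieve or testing condition is imposed, and no rates need be known. The new weights remove the entropy condition from the adaptation theorem of Lember and van der Vaart (2007), and the logarithmic factor from their rate for log spline models. Unlike theirs, the weights vary within the models, and we show that this is unavoidable. For a countable list the posterior also competes, up to constants and a penalty for the index, with the actual posterior of any listed prior computed from a small enough fraction of the sample. This comparison requires that the Kullback–Leibler divergence be bounded by a multiple of the squared Hellinger distance on the support of that prior.

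## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from an unknown density $p_0$. Suppose that for each index $\alpha$ in a set $A$ we have a prior $\Pi_{n,\alpha}$ that is suitable for some densities, for instance those of a given smoothness. The problem of Bayesian adaptation is to merge these into one prior $\Pi_n$ whose posterior

$$\Pi_n(B\mid X_1,\dots,X_n)=\frac{\int_B\prod_{i=1}^np(X_i)\,\Pi_n(dp)}{\int\prod_{i=1}^np(X_i)\,\Pi_n(dp)}\tag{1.1}$$

is about as accurate as if the best $\alpha$ had been known.

Lember and van der Vaart (2007) attach a nominal rate $\delta_{n,\alpha}$ to each model and mix the priors with the "universal" weights

$$\lambda_n(d\alpha)\propto \exp(-Cn\delta_{n,\alpha}^2)\,\lambda(d\alpha).\tag{1.2}$$

Their Theorem 2.1 gives the rate $\delta_{n,\beta_n}$ of a best model under two main hypotheses. The first is a lower bound on the prior mass near $p_0$. The second bounds the metric entropy of the union of all models whose rate is not much slower than $\delta_{n,\beta_n}$. The rates must be known in order to form (1.2). For smooth priors on finite-dimensional models the result also loses a logarithmic factor.

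We show that the entropy hypothesis, the knowledge of the rates and the logarithmic loss can be removed together. We give the pair $(\alpha,p)$ a positive weight built from averages of $e^{-cnh^2(p,q)}$ over $q$, where $h$ is the Hellinger distance. For a countable list, with any probabilities $\lambda_n\{\alpha\}$, the resulting posterior satisfies

$$P_0^n\int h^2(p_0,p)\,\Pi_n(dp\mid X_1,\dots,X_n)\le36\inf_{\alpha}\Big(\varepsilon_{n,\alpha}^2(p_0)+\frac1n\log\frac1{\lambda_n\{\alpha\}}\Big)\tag{1.3}$$

for every $n$ and every $p_0$ for which the right side is finite. Here $\varepsilon_{n,\alpha}(p_0)$ is a local rate of the prior $\Pi_{n,\alpha}$ at $p_0$, defined in (2.4). Up to a constant it is never slower than the rate given by the usual prior mass condition, and it can be much faster. There is no assumption on the priors beyond measurability, and a version of (1.3) holds for arbitrary index sets.

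Later general theorems on hierarchical priors have kept a complexity condition. Ghosal et al. (2008) allow general model weights, under local entropy bounds and comparisons of prior mass between models. Xing (2008) gives almost sure versions of their results. Han (2021) obtains oracle rates from local entropy bounds, a Bernstein-type condition on the log likelihood ratio, and weights similar to (1.2). For a single prior, entropy can be replaced by summability of the square roots of the prior masses of small cells (Walker, 2004; see also Barron and Cover, 1991). The counterexample in Barron et al. (1999) shows that some such condition is needed if the prior is left as it is.

Bounds free of entropy are known for procedures that change the likelihood. Examples are the tempered posteriors of Walker and Hjort (2001), Zhang (2006) and Bhattacharya et al. (2019), and the Bayes-like distributions of Baraud (2024). We keep Bayes' formula and change the prior, without using the data. To our knowledge no earlier weighting gives (1.3) for the ordinary posterior and arbitrary priors.

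Several ingredients are borrowed. Localizing a prior by an exponential tilt is an idea of Catoni (2007); see also Zhang (2006) and Mourtada et al. (2023). Ratios of prior masses of balls measure complexity in Ghosal et al. (2000), Birgé (2015) and Baraud and Birgé (2020). The bounded substitute for the log likelihood ratio in Lemma 5.1 comes from $\rho$-estimation (Baraud and Birgé, 2018). Division of a measure by a kernel average of itself is a standard normalization (Coifman and Lafon, 2006). Gao et al. (2020) cancel volume factors by their choice of weights in structured linear models.

Section 2 contains the main theorem, and examples showing that the weights must depend on $p$ and on $n$. Section 3 compares the posterior with the posteriors of the individual priors. Section 4 treats finite-dimensional models. The main theorem is proved in Section 5.

### 1.1 Notation

Densities are taken relative to a $\sigma$-finite measure $\mu$ on the sample space, and $Pf$ is the integral of $f$ under the law $P$ with density $p$. The priors live on a set $\mathcal P$ of densities, with a $\sigma$-field that makes $(x,p)\mapsto p(x)$ measurable. The true density need not belong to $\mathcal P$. The family $(\Pi_{n,\alpha})$ is a Markov kernel from a measurable space $A$ to $\mathcal P$, and $\lambda_n$ is any probability measure on $A$. The plain mixture is $\bar\Pi_n=\int\Pi_{n,\alpha}\,\lambda_n(d\alpha)$. We put

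$$h^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu,\qquad K(p_0,p)=P_0\log\frac{p_0}p,$$

$$B(\varepsilon)=\Big\{p\in\mathcal P:\ K(p_0,p)\le\varepsilon^2,\ P_0\Big(\log\frac{p_0}{p}\Big)^2\le\varepsilon^2\Big\}.$$

We use the standard inequalities $P_0|\log(p_0/p)|\le K(p_0,p)+2$ and

$$h^2(p_0,p)\le K(p_0,p)\le2\big(1+\log\|p_0/p\|_\infty\big)\,h^2(p_0,p);\tag{1.4}$$

see Lemma 5.3 of Lember and van der Vaart (2007) for the latter.

The letter $K$ also denotes the Kullback–Leibler divergence between probability measures on $\mathcal P$. If $K(Q,\Pi)<\infty$ and $f$ is $Q$-integrable, then Jensen's inequality gives

$$\log\int e^f\,d\Pi\ge\int f\,dQ-K(Q,\Pi).\tag{1.5}$$

If $g\ge0$ and $\int e^{-g}d\Pi>0$, then $Q\propto e^{-g}\Pi$ satisfies

$$\int g\,dQ+K(Q,\Pi)=-\log\int e^{-g}\,d\Pi.\tag{1.6}$$

A posterior has *rate* $\delta_n$ if its mass on $\{p:h(p_0,p)\ge M\delta_n\}$ tends to zero in probability for some constant $M$. This implies the same rate in $L_1$, and in $L_2$ if the densities are uniformly bounded. We write $a\lesssim b$ for inequality up to a constant that does not depend on $n$.

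## 2 Main results

The prior is built in two steps. First set

$$S_{n,\alpha}(p)=\int e^{-nh^2(p,q)/48}\,\Pi_{n,\alpha}(dq),\qquad \nu_n(dp)=\int_A\frac{\Pi_{n,\alpha}(dp)}{S_{n,\alpha}(p)}\,\lambda_n(d\alpha).\tag{2.1}$$

Next set

$$T_n(p)=\int e^{-nh^2(p,q)}\,\nu_n(dq),\qquad\Pi_n(dp)=\frac{T_n(p)^2\,\nu_n(dp)}{\int T_n^2\,d\nu_n}.\tag{2.2}$$

Thus the pair $(\alpha,p)$ has weight proportional to $T_n(p)^2/S_{n,\alpha}(p)$ relative to $\Pi_{n,\alpha}(dp)\lambda_n(d\alpha)$. Since $h^2\le2$, this weight is bounded away from zero and infinity for each $n$. Hence $\Pi_n$ is a proper prior with the same null sets as $\bar\Pi_n$.

The first step puts the priors on a common scale, so that a prior is not charged for mass lying far from the truth. The second step penalizes densities that have little mass close to them. It takes over the role of the exponential factor in (1.2), with the complexity read off from the prior itself.

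For the analysis, but not for the construction, we localize the priors at $p_0$:

$$\Pi^0_{n,\alpha}(dp)=\frac{e^{-nh^2(p_0,p)/96}\,\Pi_{n,\alpha}(dp)}{\int e^{-nh^2(p_0,q)/96}\,\Pi_{n,\alpha}(dq)},\qquad\Pi_n^0=\int_A\Pi^0_{n,\alpha}\,\lambda_n(d\alpha).\tag{2.3}$$

The *local rate* of $\Pi_{n,\alpha}$ at $p_0$ and the *oracle rate* of the list are defined, with values in $[0,\infty]$, by

$$e^{-n\varepsilon_{n,\alpha}^2(p_0)}=\int e^{-nK(p_0,p)}\,\Pi^0_{n,\alpha}(dp),\qquad e^{-n\varepsilon_n^2(p_0)}=\int_Ae^{-n\varepsilon_{n,\alpha}^2(p_0)}\,\lambda_n(d\alpha).\tag{2.4}$$

Because $h^2\le K$,

$$e^{-n\varepsilon_{n,\alpha}^2(p_0)}\ge\frac{\int e^{-97nK(p_0,p)/96}\,\Pi_{n,\alpha}(dp)}{\int e^{-nh^2(p_0,p)/96}\,\Pi_{n,\alpha}(dp)}.\tag{2.5}$$

We denote the posterior risk of the prior (2.2) by

$$r_n(p_0)=P_0^n\int h^2(p_0,p)\,\Pi_n(dp\mid X_1,\dots,X_n).$$

**Theorem 2.1** *Let the priors $\Pi_{n,\alpha}$ and the probability measure $\lambda_n$ be arbitrary, and let $\Pi_n$ be given by (2.1)–(2.2). For every $n$ and every density $p_0$ with $\varepsilon_n(p_0)<\infty$, the posterior (1.1) is almost surely well defined, and*

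$$r_n(p_0)\le36\,\varepsilon_n^2(p_0).\tag{2.6}$$

*Moreover, for every $\varepsilon>0$ such that $\Pi_n^0(B(\varepsilon))\ge e^{-n\varepsilon^2}$,*

$$P_0^n\,\Pi_n\big(p:h(p_0,p)\ge10\varepsilon\mid X_1,\dots,X_n\big)\le\frac3{n\varepsilon^2}.\tag{2.7}$$

The proof is given in Section 5. We have not optimized the numerical constants.

**Corollary 2.2** *If $A$ is countable, then (1.3) holds whenever its right side is finite. For arbitrary $A$, and every $\delta>0$ with $\bar\Pi_n(p:K(p_0,p)\le\delta^2)>0$,*

$$r_n(p_0)\le37\delta^2+\frac{36}n\log\frac1{\bar\Pi_n(p:K(p_0,p)\le\delta^2)}.\tag{2.8}$$

**Proof:** For (1.3), keep one term of the sum over $\alpha$ in (2.4). For (2.8), bound the denominator of (2.5) by one, restrict the numerator to $\{K(p_0,p)\le\delta^2\}$, and integrate over $\alpha$. □

In particular, if $\bar\Pi_n$ does not depend on $n$, then the reweighted posterior is Hellinger consistent at every density in its Kullback–Leibler support.

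**Corollary 2.3** *Let $n\delta_n^2\to\infty$. The posterior of the prior (2.2) has rate $\delta_n$ under either of the following conditions.*

*(a) $\bar\Pi_n(B(\delta_n))\ge e^{-Cn\delta_n^2}$ for some constant $C>0$.*

*(b) $A$ is countable, and there are indices $\beta_n$ and an integer $I\ge3$ such that $\log(1/\lambda_n\{\beta_n\})\lesssim n\delta_n^2$ and*

$$\Pi_{n,\beta_n}\big(p:h(p_0,p)\le j\delta_n\big)\le e^{j^2n\delta_n^2/200}\,\Pi_{n,\beta_n}\big(B(\delta_n)\big)\quad\text{for all integers }j\ge I.$$

**Proof:** By (2.7), applied with a large multiple of $\delta_n$, it suffices to show that $\Pi_n^0(B(\delta_n))\ge e^{-C'n\delta_n^2}$ eventually, for some $C'$. The numerator of (2.3) gives $B(\delta_n)$ mass at least $e^{-n\delta_n^2/96}\Pi_{n,\alpha}(B(\delta_n))$. Under (a), bound the denominator by one and integrate over $\alpha$.

Under (b), split the denominator for $\alpha=\beta_n$ over the ball of radius $I\delta_n$ and the shells $j\delta_n<h(p_0,p)\le(j+1)\delta_n$, $j\ge I$. For $j\ge3$ we have $(j+1)^2/200-j^2/96\le-j^2/700$. The denominator is therefore at most

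$$\Pi_{n,\beta_n}\big(B(\delta_n)\big)\Big(e^{I^2n\delta_n^2/200}+\sum_{j\ge I}e^{-j^2n\delta_n^2/700}\Big),$$

and the sum tends to zero. Finally use $\Pi_n^0\ge\lambda_n\{\beta_n\}\Pi^0_{n,\beta_n}$. □

Part (a) gives the conclusion of Theorem 2.1 of Lember and van der Vaart (2007), for the reweighted prior, without its entropy condition. Indeed, that theorem supplies a set $U_n$ of indices with $\delta_{n,\alpha}\lesssim\delta_{n,\beta_n}$ on which the prior mass condition holds. It assumes that $\int e^{-Cn\delta_{n,\alpha}^2/4}\lambda(d\alpha)\lesssim\lambda(U_n)$, the integral being over the indices in use. For the measure (1.2) this implies $\log(1/\lambda_n(U_n))\lesssim n\delta_{n,\beta_n}^2$, and so (a) holds with $\delta_n$ a multiple of $\delta_{n,\beta_n}$.

Part (b) may be compared with Theorem 2.1 of Ghosal et al. (2008). It keeps, with a smaller constant, their mass ratio condition within the best model. It needs neither their entropy bounds nor their conditions on the other models.

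**Remark 2.4** The proof uses $\nu_n$ only through the two inequalities of Lemma 5.2. Both hold trivially if $\nu_n$ and $\Pi_n^0$ are replaced by $\bar\Pi_n$. Hence (2.8) and Corollary 2.3(a) remain true if the first step of the construction is skipped. The prior is then the law of $p$ when $(p,q_1,q_2)$ has density proportional to $e^{-nh^2(p,q_1)-nh^2(p,q_2)}$ relative to $\bar\Pi_n^{\otimes3}$.

The weights in (2.2) depend on $p$ and on $n$. The first two examples show that weights depending only on $\alpha$ can neither dispense with entropy nor attain the local rates. The third shows that dependence on $n$ is needed.

**Example 2.5** This is a simple form of the counterexample in Barron et al. (1999). Let $p_0=1$ on $[0,1]$, and divide the interval into $n^3$ equal cells. For independent uniform signs $\sigma_j$, let $p_\sigma$ equal $1+\sigma_j/2$ on the left half of cell $j$ and $1-\sigma_j/2$ on its right half. Take a single model, whose prior gives probability $1/2$ to $p_0$ and draws $p_\sigma$ otherwise. There are then no model weights to choose.

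With probability tending to one the observations fall in different cells, and in that case the likelihood of $p_\sigma$ averages to exactly one. The unweighted posterior thus leaves mass $1/2$ at a fixed positive distance from $p_0$. On the other hand $n\varepsilon_n^2(p_0)\le\log2$, so that $r_n(p_0)\le25/n$.

**Example 2.6** Choose four distinct densities $p_1,p_2,q_1,q_2$ and a number $c$ such that $K(p_i,q_i)<c<h^2(p_i,q_j)/96$ whenever $\{i,j\}=\{1,2\}$. Bernoulli densities will do. Let $\Pi_{n,i}$ give mass $e^{-cn}$ to $p_i$ and the remaining mass to $q_j$. At $p_0=p_i$ we have $\Pi^0_{n,i}\{p_i\}\ge1/2$. With $\lambda_n$ uniform, Theorem 2.1 therefore gives $r_n(p_i)\le50/n$ for $i=1,2$.

Now mix the two priors with any model weights. For some $i$, the weight of model $i$ is at most that of model $j$ for infinitely many $n$. For these $n$ the posterior odds of $q_i$ against $p_i$ are at least $(e^{cn}-1)\prod_{k\le n}(q_i/p_i)(X_k)$. Under $p_i$ this tends to infinity almost surely, so the posterior is inconsistent at $p_i$.

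**Example 2.7** Let $b_\theta$ be the Bernoulli density with mean $1/2+\theta$. Take two priors, the point mass at $\theta=0$ and the uniform law on $|\theta|\le1/4$, with $\lambda_n$ uniform. By Theorem 4.1(a) below, $n\varepsilon_n^2(b_\theta)$ is bounded in $n$ and $|\theta|\le1/4$.

Positive weights that do not depend on $n$ produce a fixed prior with an atom at zero. By martingale convergence the posterior mass of this atom tends to one under $\theta=0$. By contiguity it does so, in probability, under $\theta=t/\sqrt n$. Along this sequence $n$ times the posterior risk has lower limit at least $\lim nh^2(b_0,b_{t/\sqrt n})=t^2$. As $t$ is arbitrary, (2.6) fails with any constant. This is the conflict between consistent selection and minimax estimation described by Yang (2005).

## 3 Comparison with the individual posteriors

Adaptation theorems usually compare the hierarchical posterior with an upper bound on the rate in the best model. Theorem 2.1 also permits a comparison with the actual risk in that model.

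For $1\le m\le n$ and $0<\eta\le1$ define

$$\Pi^\eta_{n,\alpha}(dp\mid X_1,\dots,X_m)\propto\prod_{i=1}^mp(X_i)^\eta\,\Pi_{n,\alpha}(dp),$$

$$R_{n,\alpha}(m,\eta)=P_0^m\int K(p_0,p)\,\Pi^\eta_{n,\alpha}(dp\mid X_1,\dots,X_m).$$

For $\eta=1$ this is the Kullback–Leibler risk of the ordinary posterior of $\Pi_{n,\alpha}$ based on $m$ observations. For $m=n$ and $\eta<1$ it is the risk of a tempered posterior based on the full sample.

**Theorem 3.1** *Let $A$ be countable, and let $\alpha$ be an index with $\lambda_n\{\alpha\}>0$ such that $K(p_0,p)\le\Lambda h^2(p_0,p)$ for $\Pi_{n,\alpha}$-almost every $p$, where $1\le\Lambda<\infty$. Then, for all $(m,\eta)$ with $\eta m\le n/(96\Lambda)$,*

$$r_n(p_0)\le37\,R_{n,\alpha}(m,\eta)+\frac{36}n\log\frac1{\lambda_n\{\alpha\}}.$$

The theorem asks nothing of the other priors on the list. It also needs no prior mass or entropy estimate for $\Pi_{n,\alpha}$, and $\Lambda$ need not be known. By (1.4) one may take $\Lambda=2+2b$ if $p_0/p\le e^b$ for $\Pi_{n,\alpha}$-almost every $p$. Under the hypothesis, $R_{n,\alpha}$ is at most $\Lambda$ times the corresponding squared Hellinger risk.

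The theorem follows from (1.3) and the next lemma, in which its hypothesis gives $\Pi^0_{n,\alpha}(G)=1$. The lemma also covers priors for which the comparison of $K$ and $h^2$ fails on part of the support.

**Lemma 3.2** *Let $G=\{p:96\,\eta m\,K(p_0,p)\le nh^2(p_0,p)\}$. If $\Pi^0_{n,\alpha}(G)>0$, then $\Pi^\eta_{n,\alpha}(\cdot\mid X_1,\dots,X_m)$ is almost surely well defined, and*

$$\varepsilon_{n,\alpha}^2(p_0)\le\frac{97}{96}R_{n,\alpha}(m,\eta)+\frac1n\log\frac1{\Pi^0_{n,\alpha}(G)}.$$

**Proof:** Write $\Pi=\Pi_{n,\alpha}$ and $K(p)=K(p_0,p)$, and let $Z$ be the denominator in (2.5). Put $\ell_p=\prod_{i\le m}(p/p_0)^\eta(X_i)$ and $D=\int\ell_p\,\Pi(dp)$. Then $P_0^m\ell_p\le1$, and so $P_0^mD\le1$.

By the definition of $G$ we have $\int e^{-\eta mK}d\Pi\ge Z\,\Pi^0_{n,\alpha}(G)>0$. Apply (1.5) to $f=\log\ell_p$ with $Q\propto e^{-\eta mK}\Pi$, take expectations, and use (1.6). This gives

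$$P_0^m\log D\ge\log\int e^{-\eta mK}d\Pi\ge\log Z+\log\Pi^0_{n,\alpha}(G).\tag{3.1}$$

In particular $0<D<\infty$ almost surely, and $\log D$ is integrable.

We may assume that $R_{n,\alpha}(m,\eta)<\infty$. With $c=97n/96$, Jensen's inequality under the tempered posterior gives

$$\log\int e^{-cK(p)}\ell_p\,\Pi(dp)\ge\log D-c\int K(p)\,\Pi^\eta_{n,\alpha}(dp\mid X_1,\dots,X_m).$$

By Jensen's inequality under $P_0^m$, the expectation of the left side is at most $\log\int e^{-cK}d\Pi$. Together with (3.1) this yields

$$\log\int e^{-cK}d\Pi-\log Z\ge\log\Pi^0_{n,\alpha}(G)-cR_{n,\alpha}(m,\eta).$$

By (2.5) the left side is at most $-n\varepsilon^2_{n,\alpha}(p_0)$. □

## 4 Finite-dimensional models

For a smooth prior on a $J$-dimensional model, the prior mass condition typically gives the squared rate $J(\log n)/n$. In the ratio (2.5) the volume factors responsible for the logarithm cancel.

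Let $\Theta\subset\mathbb R^J$ be a convex set of finite positive volume. Suppose that $\Pi_{n,\alpha}$ is the law of $p_\theta$, where $\theta$ has a Lebesgue density $\pi$ on $\Theta$ with $\sup_\Theta\pi\le\rho\inf_\Theta\pi$.

**Theorem 4.1** *Assume one of the following.*

*(a) The map $\theta\mapsto p_\theta$ is affine. In this case set $\Lambda=4$.*

*(b) The measure $\mu$ is a probability measure, $p_0$ is bounded, and $p_\theta=e^{f_\theta}/\int e^{f_\theta}d\mu$, where $\theta\mapsto f_\theta$ is affine and $\|f_\theta\|_\infty\le M$ on $\Theta$. In this case set $\Lambda=2(1+2M+\log\|p_0\|_\infty)$.*

*Then*

$$\varepsilon^2_{n,\alpha}(p_0)\le\frac{97}{96}\inf_{\theta\in\Theta}K(p_0,p_\theta)+\frac{J\log(97\Lambda)+\log\rho}n.$$

**Proof:** Fix $\theta^*\in\Theta$ with $K^*=K(p_0,p_{\theta^*})<\infty$. Let $t=1/(97\Lambda)$ and $\theta_t=(1-t)\theta^*+t\theta$. We first show that

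$$K(p_0,p_{\theta_t})\le K^*+t\Lambda h^2(p_0,p_\theta),\qquad\theta\in\Theta.\tag{4.1}$$

In case (b), the function $\theta\mapsto K(p_0,p_\theta)$ is convex. Since $p_\theta\ge e^{-2M}$, it is bounded by $\Lambda h^2(p_0,p_\theta)$, by (1.4). This gives (4.1).

In case (a), we use the inequality

$$-\log(1-t+ts^2)\le4t\,\frac{1-s}{1+s},\qquad s\ge0.$$

To verify it, note that the right side minus the left side vanishes at $s=1$. Its derivative has the sign of $(s-1)\big(s^2+(3-4t)s+4-4t\big)$, which is the sign of $s-1$. Now take $s=(p_\theta/p_{\theta^*})^{1/2}$, which is defined $P_0$-almost surely, and integrate. By Lemma 5.1,

$$P_0\log\frac{p_{\theta^*}}{p_{\theta_t}}\le4t\,P_0\frac{\sqrt{p_{\theta^*}}-\sqrt{p_\theta}}{\sqrt{p_{\theta^*}}+\sqrt{p_\theta}}\le4t\,h^2(p_0,p_\theta),$$

which is (4.1).

The map $\theta\mapsto\theta_t$ sends $\Theta$ into itself and has Jacobian $t^J$. By (4.1), the numerator of (2.5) is therefore at least

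$$t^J\int_\Theta e^{-97nK(p_0,p_{\theta_t})/96}\pi(\theta_t)\,d\theta\ge\frac{t^J}\rho\,e^{-97nK^*/96}\int_\Theta e^{-nh^2(p_0,p_\theta)/96}\pi(\theta)\,d\theta.$$

The last integral is the denominator of (2.5). □

Case (a) places no restriction on the tails, zeros or suprema of the densities.

**Example 4.2** (Mixtures.) Let $\phi_1,\phi_2,\dots$ be any densities, and let $\alpha$ range over the finite sets of at least two positive integers. Let $\mathcal P_\alpha$ be the convex hull of $\{\phi_j:j\in\alpha\}$, with the uniform Dirichlet prior on the mixing proportions. Since $\log388<6$, inequality (1.3) gives, whenever the right side is finite,

$$r_n(p_0)\le\inf_\alpha\Big(37\inf_{p\in\mathcal P_\alpha}K(p_0,p)+\frac{216\,\#\alpha+36\log(1/\lambda_n\{\alpha\})}n\Big).$$

**Example 4.3** (Densities that may vanish.) For $k,l\ge1$, let $\mathcal P_{k,l}$ be the set of probability densities on $[0,1]^d$ that are polynomials of degree at most $2l$ on each of the $k^d$ cubes of the regular partition. This is a compact convex set of dimension less than $k^d\binom{2l+d}d$. Give it the uniform prior, and let $\lambda_n\{(k,l)\}=2^{-k-l}$.

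Suppose that $\sqrt{p_0}\in C^\beta[0,1]^d$ for some $\beta>0$, and take $l=\lceil\beta\rceil$. Taylor's theorem gives a piecewise polynomial $s$ of degree at most $l$ with $\|s-\sqrt{p_0}\|_\infty\le\delta$, where $\delta$ is a multiple of $k^{-\beta}$. The function $u=s^2+\delta^2$ satisfies $p_0\le2u$ and $\|\sqrt u-\sqrt{p_0}\|_\infty\le2\delta$. Hence $p=u/\int u$ belongs to $\mathcal P_{k,l}$, with $h(p_0,p)\le4\delta$ and $p_0/p\le2(1+2\delta)^2$. By (1.4), $K(p_0,p)\lesssim k^{-2\beta}$.

Choosing $k$ of order $n^{1/(2\beta+d)}$ in (1.3) gives $r_n(p_0)\lesssim n^{-2\beta/(2\beta+d)}$. This holds for every $\beta>0$, uniformly for $\sqrt{p_0}$ in a Hölder ball of any radius. Lember and van der Vaart (2007) obtain this rate with discrete priors on brackets. Here flat priors suffice.

### 4.1 Log spline models

Let $B_{J,1},\dots,B_{J,J}$ be the B-splines of a fixed order $q\ge2$ on a regular partition of $[0,1]$. For integers $J\ge q$ and $M\ge1$ let

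$$p_{J,\theta}\propto\exp\Big(\sum_j\theta_jB_{J,j}\Big),\qquad\theta\in\Theta_{J,M}=\Big\{\theta\in[-M,M]^J:\sum_j\theta_j=0\Big\}.$$

Give $\theta$ a prior density on $\Theta_{J,M}$ whose supremum is at most a fixed multiple of its infimum. These are the models and priors of Section 4.1 of Lember and van der Vaart (2007). With weights of the form (1.2) they obtain the rate $(n/\log n)^{-\beta/(2\beta+1)}$.

**Corollary 4.4** *Let $\lambda_n\{(J,M)\}\propto2^{-J-M}$, and let $\Pi_n$ be given by (2.1)–(2.2). If $\log p_0\in C^\beta[0,1]$ for some $0<\beta<q$, then $r_n(p_0)\lesssim n^{-2\beta/(2\beta+1)}$. If $p_0$ belongs to one of the models, then $r_n(p_0)\lesssim1/n$.*

**Proof:** The B-splines are nonnegative and sum to one, so Theorem 4.1(b) applies, with dimension $J-1$. The second assertion is then immediate from (1.3).

For the first assertion we use (4.3) of Lember and van der Vaart (2007) and the remark following it. These give an $M_0$ such that, for every $J$, some $\theta\in\Theta_{J,M_0}$ satisfies $h(p_0,p_{J,\theta})\lesssim J^{-\beta}$. By (1.4) and (1.3) it follows that $r_n(p_0)\lesssim J^{-2\beta}+J/n$ for every $J\geq q$. Take $J$ of order $n^{1/(2\beta+1)}$. □

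The logarithmic factor has been removed before for finitely many smoothness levels or discrete priors (Ghosal et al., 2008; Xing, 2008), and for specially designed coefficient priors (Huang, 2004; Gao and Zhou, 2016). Corollary 4.4 obtains this from the general weights (2.2), starting from flat priors, for all $\beta<q$ and without a known bound on $\log p_0$.

## 5 Auxiliary lemmas and proofs

The first lemma is a variant of an inequality of Baraud and Birgé (2018, Proposition 3). For densities $u$ and $q$ let $\psi_{u,q}=(\sqrt u-\sqrt q)/(\sqrt u+\sqrt q)$, with the value zero where both vanish.

**Lemma 5.1** *For any densities $p,q,u$,*

$$P\psi_{u,q}\le h^2(p,q)-\tfrac14h^2(u,q).$$

**Proof:** Put $a=(\sqrt u+\sqrt q)/2$, $b=(\sqrt u-\sqrt q)/2$ and $s=\sqrt p-a$. Since $a\psi_{u,q}=b$ and $\psi_{u,q}\le1$,

$$p\,\psi_{u,q}=(a+s)^2\psi_{u,q}\le ab+2sb+s^2=ab+(s+b)^2-b^2.$$

Here $s+b=\sqrt p-\sqrt q$, and $ab=(u-q)/4$ integrates to zero. Integrate with respect to $\mu$. □

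For the rest of the section fix $n$ and $p_0$, and write $E$ for expectation under $P_0^n$. For $p,q\in\mathcal P$ abbreviate

$$x=nh^2(p_0,q),\qquad y=nh^2(p_0,p),\qquad z=nh^2(p,q),\qquad L_p=\prod_{i=1}^n\frac p{p_0}(X_i).$$

The triangle inequality gives

$$\tfrac12x-y\le z\le2x+2y,\qquad y\le\tfrac43x+4z.\tag{5.1}$$

**Lemma 5.2** *The measure $\nu_n$ satisfies*

$$\int e^{-y/12}\,\nu_n(dp)\le1,\qquad\nu_n(dp)\ge e^{-y/96}\,\Pi_n^0(dp).$$

**Proof:** By the first part of (5.1),

$$e^{-y/24}\int e^{-x/24}\,\Pi_{n,\alpha}(dq)\le S_{n,\alpha}(p)\le e^{y/48}\int e^{-x/96}\,\Pi_{n,\alpha}(dq).$$

The lower bound gives $\int e^{-y/12}S_{n,\alpha}(p)^{-1}\,\Pi_{n,\alpha}(dp)\le1$. The upper bound gives $S_{n,\alpha}(p)^{-1}\Pi_{n,\alpha}(dp)\ge e^{-y/96}\,\Pi^0_{n,\alpha}(dp)$. Integrate both over $\alpha$. □

The next lemma replaces the usual covering argument. In that argument a density $p$ is tested against $p_0$ by means of a nearby point $q$ of a net, and the errors are summed over the net. Here we integrate over $q$ instead. The factor $T_n(p)^2$ allows the resulting integral to be separated from $p$ by the Cauchy–Schwarz inequality.

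**Lemma 5.3** *There exist nonnegative random variables $U$ and $V$, with $EU\le1$ and $EV\le1$, such that almost surely*

$$\int e^{y/6}L_p\,T_n(p)^2\,\nu_n(dp)\le UV.$$

**Proof:** Almost surely $p_0(X_i)>0$ for all $i$, so we can define the positive variables

$$G_q=\prod_{i=1}^n\frac{\sqrt{p_0}+\sqrt q}{2\sqrt{p_0}}(X_i).$$

Each factor has mean $1-h^2(p_0,q)/4$. Its reciprocal is $1+\psi_{p_0,q}(X_i)$, and the function $1+\psi_{p_0,q}$ is nonnegative everywhere. By Lemma 5.1,

$$EG_q\le e^{-x/4},\qquad E\frac{L_p}{G_q}\le\big(1+P\psi_{p_0,q}\big)^n\le e^{z-x/4}.\tag{5.2}$$

For every $p$, the Cauchy–Schwarz inequality gives

$$T_n(p)^2=\Big(\int e^{-z}\,\nu_n(dq)\Big)^2\le\int G_q\,e^{x/6}\,\nu_n(dq)\ \int G_q^{-1}e^{-x/6-2z}\,\nu_n(dq).$$

The first factor does not depend on $p$. The inequality of the lemma therefore holds with

$$U=\int G_q\,e^{x/6}\,\nu_n(dq),\qquad V=\iint\frac{L_p}{G_q}\,e^{y/6-x/6-2z}\,\nu_n(dq)\,\nu_n(dp).$$

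By (5.2) and Lemma 5.2, $EU\le\int e^{-x/12}\nu_n(dq)\le1$. The second part of (5.1) says that $z\ge y/4-x/3$. Hence, by (5.2) and Lemma 5.2 again,

$$EV\le\iint e^{y/6-5x/12-z}\,\nu_n(dq)\,\nu_n(dp)\le\iint e^{-y/12-x/12}\,\nu_n(dq)\,\nu_n(dp)\le1.\qquad\square$$

For a probability measure $Q$ on $\mathcal P$ define

$$I(Q)=n\int K(p_0,p)\,Q(dp)+K(Q,\Pi_n^0).$$

If $I(Q)<\infty$, then $\log L_p$ is integrable under $P_0^n\otimes Q$, and the variable

$$W_Q=\int\big(\log L_p+nK(p_0,p)\big)\,Q(dp)$$

has mean zero.

**Lemma 5.4** *If $I(Q)<\infty$, then almost surely*

$$\log\int L_p\,T_n(p)^2\,\nu_n(dp)\ge W_Q-6I(Q).$$

**Proof:** Let $k=n\int K(p_0,p)\,Q(dp)$ and $v=K(Q,\Pi_n^0)$. Then $\int y\,Q(dp)\le k$. Expanding the square in $L_2(\mu)$ gives

$$\iint z\,Q(dp)\,Q(dq)=2\int y\,Q(dp)-2n\Big\|\int(\sqrt p-\sqrt{p_0})\,Q(dp)\Big\|_2^2\le2k.$$

By Lemma 5.2 and (1.5),

$$\log T_n(p)\ge\log\int e^{-z-x/96}\,\Pi_n^0(dq)\ge-\int(z+x/96)\,Q(dq)-v.$$

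It follows that $\int\log T_n\,dQ\ge-(2+\frac1{96})k-v$. A second application of Lemma 5.2 and (1.5) gives

$$\begin{aligned}\log\int L_pT_n(p)^2\,\nu_n(dp)&\ge\int\Big(\log L_p+2\log T_n(p)-\frac y{96}\Big)Q(dp)-v\\&\ge W_Q-\Big(5+\frac1{32}\Big)k-3v.\end{aligned}$$

The last expression is at least $W_Q-6(k+v)$. □

**Proof of Theorem 2.1:** By (2.4) and (1.6), the measure $Q\propto e^{-nK(p_0,\cdot)}\Pi_n^0$ has $I(Q)=n\varepsilon_n^2(p_0)<\infty$. By Lemma 5.4, the integral $\int L_pT_n(p)^2\nu_n(dp)$ is almost surely positive. It has finite mean, so the posterior is well defined.

Dividing the bound of Lemma 5.3 by that of Lemma 5.4 shows that, for every $Q$ with $I(Q)<\infty$, almost surely

$$\int e^{y/6}\,\Pi_n(dp\mid X_1,\dots,X_n)\le UV\,e^{6I(Q)-W_Q}.\tag{5.3}$$

By Jensen's inequality and the bound $\log t\le t-1$,

$$\frac16\int y\,\Pi_n(dp\mid X_1,\dots,X_n)\le(U-1)+(V-1)+6I(Q)-W_Q.$$

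Taking expectations, with the above choice of $Q$, proves (2.6).

For (2.7), let $Q$ be $\Pi_n^0$ conditioned on $B(\varepsilon)$, so that $I(Q)\le2n\varepsilon^2$. We argue as in Lemma 8.1 of Ghosal et al. (2000). The variable $W_Q$ is a sum of $n$ independent centred copies of $\int\log(p/p_0)(X_1)\,Q(dp)$, whose second moment is at most $\varepsilon^2$. By the inequalities of Chebyshev and Markov, the event

$$W_Q\ge-n\varepsilon^2,\qquad U\le e^{n\varepsilon^2},\qquad V\le e^{n\varepsilon^2}$$

has probability at least $1-1/(n\varepsilon^2)-2e^{-n\varepsilon^2}$. On this event the right side of (5.3) is at most $e^{15n\varepsilon^2}$. The posterior mass of $\{p:h(p_0,p)\ge10\varepsilon\}$ is then at most $e^{(15-100/6)n\varepsilon^2}\le e^{-n\varepsilon^2}$. The left side of (2.7) is therefore bounded by

$$\frac1{n\varepsilon^2}+3e^{-n\varepsilon^2}\le\frac3{n\varepsilon^2}.\qquad\square$$
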